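# The Rank–Communication Staircase of Federated Generalized Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated generalized tensor factorization extracts shared phenotypes from patient records held by several institutions, under a loss suited to the data. We ask how many bits the institutions must upload to match the best centralized rank-$R$ factorization when the output may have rank $\rho R$. With $N$ patients and $K$ clients, we show that the worst-case exponent of $N$ is exactly $1/\lfloor\rho\rfloor$ for $1\le\rho<K$, and zero for $\rho\ge K$, in two settings. The first is tensors of any order with missing entries, under the least square, logit, Poisson and similar losses. The second is fully observed binary tensors of sufficiently large constant order, under the logit or Poisson loss.

The upper bound holds for every nonnegative loss and achieves relative error $1+\epsilon$ against finite-precision factors. It uses unrestricted computation and uploads sampled records. The lower bound holds for arbitrary interactive randomized protocols and every finite approximation ratio, at a sufficiently large constant rank and with only $N^{\eta}$ features, for any fixed $\eta>0$. In these settings, any rank increase by a factor below two still requires uploading nearly as many bits as the whole dataset contains.

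## KEYWORDS

Tensor Factorization, Federated Learning, Communication Complexity, Matrix Completion, Sign-Rank

## 1 INTRODUCTION

In computational phenotyping, electronic health records are arranged as a tensor with one patient mode and several feature modes, and the components of a low-rank factorization are read as phenotypes. Generalized tensor factorization (GTF) [9] adapts the loss to binary entries, counts or missing values. When the patients belong to different hospitals, federated methods [11, 13] keep the patient factor local and learn the feature factors jointly.

Ma, Zhang, Lou, Xiong and Ho [14] brought general losses into this setting and identified the uplink as its bottleneck. They combine block sampling, compressed gradients and periodic communication, with the aim of keeping centralized quality at a small fraction of the cost. Their analysis bounds the gradient norm. Stationarity cannot measure the communication needed for a good factorization, however, because the all-zero factors are a stationary point of the unregularized objective and cost nothing to find. The underlying question remains: *how much must be uploaded to obtain the centralized objective value?*

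For fully observed data and the least square loss, the answer is very little. The local Gram matrices determine the objective, and their size grows only logarithmically with the number of patients. For other losses there is a simple fallback. Each of the $K$ hospitals fits its own $R$ phenotypes and the server concatenates them, which gives $KR$ phenotypes and shares nothing between hospitals. The useful regime lies between rank $R$ and rank $KR$, and it is the subject of this paper.

### 1.1 Contributions

First, we give a protocol, **FedGTF-Peel**, for every nonnegative loss (Thm. 4.1). It outputs rank $tR$ and comes within a factor $1+\epsilon$ of the best finite-precision rank-$R$ model. For fixed $t$ and $\epsilon$, it uploads $O(N^{1/t})$ records, up to factors polynomial in the model size and $\log N$. The loss need not be convex, smooth or bounded. The protocol is neither polynomial-time nor private.

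Second, we prove that the exponent cannot be improved when entries may be missing (Thm. 4.2(a)). For $\rho<K$ and a suitable constant $R$, output rank $\rho R$ requires $N^{1/\lfloor\rho\rfloor-\eta}$ bits, even if the data can be fitted exactly at rank $R$. This covers federated matrix completion with the least square loss. Rank $2.99R$ has the same exponent as rank $2R$, and concatenation is asymptotically optimal in rank among protocols whose cost is subpolynomial in $N$.

Third, we prove the same bound for fully observed binary tensors under the logit and Poisson losses, at a large constant order (Thm. 4.2(b)). Here the hardness comes from generalizing the loss, since the same data are cheap under least squares. The proof uses a direct-sum property of the CP model.

The main ingredient of the lower bounds is a cover of a sphere by few tiles, built from a Reed–Solomon code. Each tile becomes a patient. Every patient is fitted by all but $t$ members of a large family of rank-$R$ models, yet fitting all the patients together needs rank almost $(t+1)R$.

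## 2 PRELIMINARIES AND BACKGROUND

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. Table 1 lists the main symbols.

**Table 1: Symbols and notation**

| Symbol | Definition |
|---|---|
| $N$, $K$ | Bound on the total number of patients; number of clients |
| $D$, $P=I_2\cdots I_D$ | Tensor order; number of entries per patient |
| $R$, $\rho R$ | Reference rank; permitted output rank |
| $\Theta$, $B=\lceil\log_2\lvert\Theta\rvert\rceil$ | Reference models; bits per model |
| $S$ | Bits per patient record |

### 2.2 Federated Generalized Tensor Factorization

Fix a finite alphabet $\Sigma$ and a loss $f:\mathbb R\times\Sigma\to[0,\infty)$. A *record* is a patient slice $x\in\Sigma^{I_2\times\dots\times I_D}$, so $S=O(P)$. The clients hold at most $N$ records $x_i$ in total.

A *dictionary* of rank $r$ is a tuple $\theta=(\mathbf A_{(2)},\dots,\mathbf A_{(D)})$ of feature factors with $r$ columns each. Let $\mathbf H_\theta\in\mathbb R^{P\times r}$ be their Khatri–Rao product. Since patient factors are optimized locally, the unregularized GTF objective is

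$$
F(\theta)=\sum_i\ell(x_i,\theta),\qquad 
\ell(x,\theta)=\inf_{u\in\mathbb R^r}\sum_{j=1}^P f\big((\mathbf H_\theta u)_j,x_j\big). \tag{1}
$$

We compare with $\mathrm{OPT}=\min_{\theta\in\Theta}F(\theta)$, where $\Theta$ is a finite set of rank-$R$ dictionaries. The standard choice $\Theta_N$ has integer entries in $[-N,N]$. This is fixed-point precision, because the patient factor absorbs the scale. Concatenating dictionaries adds their ranks and satisfies

$$
\ell(x,\theta_1\oplus\dots\oplus\theta_t)\le\min_j\ell(x,\theta_j). \tag{2}
$$

A *protocol* may use any number of rounds, shared randomness, unlimited computation and unlimited downlink. The server has no data and must output a dictionary. The *cost* is the worst-case total number of bits sent by the clients.

**Existing communication bounds.** Sketching gives efficient distributed protocols for least square factorization of matrices [4] and tensors [16]. Woodruff and Yasuda [17] bound the communication for weighted low-rank approximation in terms of the rank of the weight matrix.

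The closest general result is due to Kane, Livni, Moran and Yehudayoff [10]. They use set disjointness to show that proper distributed learning can require nearly all the data, although improper learning is cheap [2]. Our reduction is a multiparty version of that idea. Assadi [1] proved a tight trade-off with a factor $n^{1/\alpha}$ for $\alpha$-approximate streaming set cover, where the available sets are part of the input. In our problem the output ranges over all real dictionaries, and it need not be a concatenation of rank-$R$ models. We know of no earlier tight rank–communication trade-off for (1).

### 2.3 Sign-Rank and Set Disjointness

**Sign-rank.** Hatami, Hosseini and Meng [8] used the Borsuk–Ulam theorem to bound sign-rank, and Frick, Hosseini and Vasileuski [7] developed a general framework for such bounds. Chornomaz, Moran and Waknine [5] separated randomized from deterministic representations by related methods. Lemma B.3 is an instance of this technique. We use the following form of the theorem.

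**Fact 2.1** (Borsuk–Ulam [15]). *A continuous odd map $\mathbb R^M\to\mathbb R^{M'}$ with $M'<M$ vanishes at some nonzero point.*

**Set disjointness.** In the blackboard model, every message is seen by all players.

**Fact 2.2** ([3]). *Fix $k\ge2$. Suppose $k$ players hold subsets of a set $\mathcal H$, which are promised either to be pairwise disjoint, or to share one element and be otherwise pairwise disjoint. A public-coin blackboard protocol that distinguishes these cases with error at most $1/3$ uses $\Omega(|\mathcal H|)$ bits, with a constant depending on $k$.*

## 3 PROPOSED METHOD

### 3.1 FedGTF-Peel: Sampling with a Truncated Loss

Algorithm 1 repeatedly fits a dictionary to a sample and retires the patients whom it explains. This pattern is familiar from element sampling for set cover [6]. With an unbounded loss, a uniform sample does not estimate the objective, and each of the $t$ stages could also incur the whole optimal loss again. Truncation at a data-dependent level $\tau$ resolves both difficulties. Each patient who stays active contributes exactly $\tau$ to the truncated loss of the chosen dictionary, and at most $\tau$ to that of the optimum. These contributions cancel in the comparison.

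For an integer $t\ge1$ and $0<\epsilon<1$, set

$$
\delta=\frac{\epsilon}{10t},\qquad 
w=\Big\lceil \frac{3}{\delta^{2}}\ln\big(20t(N+1)|\Theta|\big)\Big\rceil,\qquad 
m=\big\lceil N^{1/t}(2w)^{1-1/t}\big\rceil .
$$

**Algorithm 1: FedGTF-Peel**

1. Mark every record active.
2. For $j=1,\dots,t-1$:
   - Clients report their numbers of active records. If there are none, choose $\theta_j$ arbitrarily and move to the next $j$.
   - The server draws $m$ active records uniformly with replacement, collects them and broadcasts them.
   - If some $\theta\in\Theta$ has positive loss on at most $w$ samples, let $\theta_j$ be such a dictionary and put $\tau=0$.
   - Otherwise choose $\tau>0$ with $\min_{\theta\in\Theta}\sum_{x\in\text{sample}}\min\{\ell(x,\theta)/\tau,1\}=w$, and let $\theta_j$ be a minimizer.
   - Clients retire every record with $\ell(x,\theta_j)\le\tau$.
3. Clients report their counts. If more than $m$ records are active, abort. Otherwise collect them and let $\theta_t\in\Theta$ minimize their total loss.
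4. Output $\theta_1\oplus\dots\oplus\theta_t$.

Ties are broken by a fixed rule, so each client can compute $(\theta_j,\tau)$ from the sample. The required $\tau>0$ exists: the minimum is continuous in $\tau$, exceeds $w$ near zero, and tends to zero at infinity.

### 3.2 Concatenation

If rank $KR$ is allowed, each client uploads a minimizer in $\Theta$ of its own loss. By (2), the concatenation has loss at most $\mathrm{OPT}$. The cost is $KB$.

## 4 ALGORITHM ANALYSIS

Complete proofs are given in the appendix.

### 4.1 Upper Bound

**Theorem 4.1.** *For every nonnegative loss, every finite $\Theta$ and every instance, Algorithm 1 outputs, with probability at least $9/10$, a dictionary $\widehat\theta$ of rank $tR$ with $F(\widehat\theta)\le(1+\epsilon)\mathrm{OPT}$. Its cost is at most*

$$
tmS+tK\lceil\log_2(N+1)\rceil
=O\!\Big(N^{1/t}\,t^3\epsilon^{-2}\big(B+\log(2tN)\big)S+tK\log(2N)\Big).
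$$

**Remark 1.** The set $\Theta$ is arbitrary, so constraints such as nonnegativity or sparsity of the feature factors are preserved. Taking $t=\lceil\log_2N\rceil$ makes the cost polylogarithmic in $N$.

### 4.2 Lower Bound

**Assumptions.** The first assumption says that the loss distinguishes two data values. It is combined with one of the other two.

**Assumption 4.1** (Separation). *There are $x^+,x^-\in\Sigma$ with $\inf_z f(z,x^+)=\inf_z f(z,x^-)=0$ and*

$$
\kappa:=\inf_{z\le z'}\big[f(z,x^+)+f(z',x^-)\big]>0 .
$$

**Assumption 4.2** (Missing Entries). *There is a symbol $\bot\in\Sigma$ with $f(\cdot,\bot)=0$.*

**Assumption 4.3** (Vanishing Tail). *$f(z,x^-)\to0$ as $z\to-\infty$.*

With $x^+=1$ and $x^-=0$, Assumption 4.1 holds for the following losses:

- the least square loss $\frac12(z-x)^2$, with $\kappa=1/4$;
- the logit loss $\ln(1+e^z)-xz$, with $\kappa=2\ln2$;
- the normalized Poisson loss $e^z-xz-x+x\ln x$, with $\kappa=\ln2$.

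The last two also satisfy Assumption 4.3.

**Theorem 4.2.** *Let Assumption 4.1 hold. Fix $K\ge2$, $1\le\rho<K$ and $0<\eta<1$, and suppose that either*

*(a) Assumption 4.2 holds and $D\ge2$ is arbitrary; or*

*(b) Assumption 4.3 holds and $D=D(\rho,\eta)$ is a suitable constant.*

*There is a constant $R=R(\rho,\eta)$ such that, for all sufficiently large $N$, there are feature sizes with $P\le N^\eta$ for which the following holds with $\Theta=\Theta_N$. Suppose that on every instance with $\mathrm{OPT}=0$, a protocol outputs with probability at least $2/3$ a real dictionary $\widehat\theta$ of rank at most $\rho R$ with $F(\widehat\theta)<\kappa$. Then its cost is at least*

$$
N^{1/\lfloor\rho\rfloor-\eta}.
$$

*In case (b), the hard instances are fully observed and contain only the values $x^+$ and $x^-$.*

**Remark 2.** Any finite approximation ratio meets the requirement of the theorem. For $\rho<2$, the bound is $N^{1-\eta}$, while the whole dataset has $O(N^{1+\eta})$ bits. Under the least square loss, by contrast, fully observed binary data need only $O(KP^2\log N)$ bits at $\rho=1$, because the Gram matrices determine $F$.

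**Remark 3.** The bound applies to every compressor and every schedule of local updates. A method that uploads $O(R\sum_{d\ge2}I_d)$ numbers of $O(\log N)$ bits per client per round, such as those of [14], needs $\Omega(N^{1/\lfloor\rho\rfloor-2\eta}/\log N)$ rounds to meet the requirement. The hardness concerns relative error, or a small total additive error. It does not exclude cheap protocols that tolerate a constant error per patient.

### 4.3 Complexity Analysis

Fix $f$, $K$, $\rho$ and $0<\epsilon<1$. Call $\gamma\ge0$ *achievable* if there is a constant $C$, independent of $D$ and $R$, with the following property. For every $D$ and $R$, there are protocols of cost $O_{D,R}(N^\gamma(P\log N)^C)$ that output rank at most $\rho R$ and, with probability at least $2/3$, achieve ratio $1+\epsilon$ against $\Theta_N$.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds, together with Assumption 4.2 or 4.3. The least achievable exponent is $1/\lfloor\rho\rfloor$ if $1\le\rho<K$, and zero if $\rho\ge K$.*

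| Rank ratio $\rho$ | $[1,2)$ | $[2,3)$ | $\cdots$ | $[K-1,K)$ | $[K,\infty)$ |
|---|---|---|---|---|---|
| Exponent of $N$ | $1$ | $1/2$ | $\cdots$ | $1/(K-1)$ | $0$ |

*Proof.* We have $S=O(P)$ and $B=O_{D,R}(P\log N)$. Theorem 4.1 with $t=\lfloor\rho\rfloor$ and Section 3.2 give the upper bounds. If $\rho<K$ and some $\gamma<1/\lfloor\rho\rfloor$ were achievable, choose $\eta$ with $\gamma+(C+1)\eta<1/\lfloor\rho\rfloor$. Theorem 4.2 then gives a contradiction. ∎

## 5 CONCLUSION

For incomplete tensors, and for fully observed high-order tensors under the logit or Poisson loss, the worst-case uplink exponent is a staircase in the output rank. It drops only when a full additional copy of the reference rank is allowed, and it reaches zero only when every client can keep its own phenotypes. The order used in the fully observed construction is very large. The trade-off for fully observed tensors of order three or four is not settled here, nor is the cost of attaining the upper bound under a privacy constraint.

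## APPENDIX

## A ANALYSIS OF ALGORITHM 1

### A.1 Auxiliary Variables

Consider one iteration of Step 2, conditioned on the past. Let $U\neq\emptyset$ be the active set and put $\nu=w|U|/m$. For $E\subseteq U$, let $\widehat n(E)$ be $|U|/m$ times the number of samples in $E$. Define

$$
E_{\theta,z}=\{i\in U:\ell(x_i,\theta)>z\},\qquad
F_\tau(\theta)=\int_0^\tau|E_{\theta,z}|\,dz=\sum_{i\in U}\min\{\ell(x_i,\theta),\tau\},
$$

and $\widehat F_\tau(\theta)=\int_0^\tau\widehat n(E_{\theta,z})\,dz$.

### A.2 Additional Lemma

The following is a standard relative approximation bound (cf. [12]).

**Lemma A.1.** *With probability at least $1-1/(10t)$, every set $E=E_{\theta,z}$ satisfies $\big|\widehat n(E)-|E|\big|\le\delta(|E|+\nu)$. On this event, for all $\theta\in\Theta$ and $\tau>0$,*

$$
|\widehat F_\tau(\theta)-F_\tau(\theta)|\le\delta\big(F_\tau(\theta)+\nu\tau\big). \tag{3}
$$

*Proof.* The number of samples in $E$ is binomial with mean $\mu=m|E|/|U|$. By Bernstein's inequality, it deviates from $\mu$ by more than $\delta(\mu+w)$ with probability at most $2e^{-\delta^2(\mu+w)/3}\le2e^{-\delta^2w/3}$. There are at most $(N+1)|\Theta|$ distinct sets $E_{\theta,z}$. A union bound gives the first claim, and integration over $z$ gives (3). ∎

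### A.3 Main Proof of Theorem 4.1

With probability at least $9/10$, the event of Lemma A.1 holds in every iteration. Assume that it does. Let $\theta^*$ attain $\mathrm{OPT}$ and put $\lambda=(1+\delta)/(1-\delta)$. Since $\delta\le1/10$, we have $\lambda\le2$ and $\lambda^2\le1+5\delta$.

We claim that the set $U'$ of records still active after iteration $j$ satisfies

$$
|U'|\le\frac{2w}{m}|U|,\qquad
\sum_{i\in U\setminus U'}\ell(x_i,\theta_j)\le\sum_{i\in U\setminus U'}\ell(x_i,\theta^*)+5\delta\,\mathrm{OPT}. \tag{4}
$$

If $\tau=0$, then $\widehat n(U')\le\nu$, so $|U'|\le\lambda\nu$. The retired records have zero loss, and (4) follows.

If $\tau>0$, then $\widehat F_\tau(\theta_j)=\nu\tau\le\widehat F_\tau(\theta^*)$. By (3),

$$
F_\tau(\theta_j)\le\lambda\nu\tau,\qquad \nu\tau\le\lambda F_\tau(\theta^*).
$$

The first inequality gives $|U'|\le\lambda\nu$. Together they give $F_\tau(\theta_j)\le F_\tau(\theta^*)+5\delta\,\mathrm{OPT}$. The records in $U'$ contribute exactly $\tau|U'|$ to $F_\tau(\theta_j)$ and at most $\tau|U'|$ to $F_\tau(\theta^*)$. Subtracting $\tau|U'|$ proves (4).

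After $t-1$ iterations, at most $N(2w/m)^{t-1}\le m$ records are active, so the algorithm does not abort. On these records $\theta_t$ is at least as good as $\theta^*$. Summing (4) and using (2) gives $F(\widehat\theta)\le(1+5\delta t)\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}$. Each of the $t$ stages uploads $K$ counts and at most $m$ records. ∎

## B PROOF OF THEOREM 4.2

### B.1 Auxiliary Objects

**Parameters.** Put $t=\lfloor\rho\rfloor$. Since $t+1>\rho$, we can choose a positive integer $c$ with

$$
n:=(t+1)c-1>\rho(c+2).
$$

In particular $n\ge4$. Choose an integer $b>n/\eta$ and put

$$
s=t^2b,\qquad q=sc,\qquad M=sn=(t+1)q-s .
$$

Finally choose an integer $a\ge M/\eta$. All of these are constants, and

$$
\rho(s+q+1)\le\rho s(c+2)<M. \tag{5}
$$

The only growing parameter is a prime $p\ge M$. Put $L=p^a$. Implied constants below do not depend on $p$.

**Candidates.** Identify $\mathbb F_p$ with the digits $0,\dots,p-1$. Let $\mathcal C\subseteq\mathbb F_p^M$ be a Reed–Solomon code of dimension $b$. It has $p^b$ words, and distinct words agree in at most $b-1$ coordinates.

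A *prefix of length $e$*, for $0\le e\le a$, is a sequence $\pi=(\pi_1,\dots,\pi_e)\in\mathcal C^e$. A *candidate* is a prefix of length $a$. We identify it with the vector $h\in\{0,\dots,L-1\}^M$ whose $j$-th coordinate has base-$p$ digits $\pi_1(j),\dots,\pi_a(j)$, most significant first. The set $\mathcal H$ of candidates has size $L^b$.

**Boxes.** An *interval of depth $e$* is a closed interval $[lp^{a-e},(l+1)p^{a-e}]\subseteq[0,L]$ with $l$ an integer. It is specified by $e$ leading digits. A *box* is a product $J=\prod_{j\in[M]}J_j$ of such intervals.

A candidate $h$ *crosses* $J_j$ if $h_j+\frac12\in J_j$, that is, if $h_j$ has the leading digits of $J_j$. It *overloads* $J$ if it crosses more than $q$ of the $M$ intervals.

### B.2 Additional Lemmas

The first lemma produces the staircase.

**Lemma B.1** (An economical cover). *There is a family $\mathcal J$ of at most $|\mathcal H|^t(tap)^M$ boxes covering $[0,L]^M$, each overloaded by at most $t$ candidates.*

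*Proof.* Fix $\omega\in\{0,\dots,L-1\}^M$. For a prefix $\pi$ of length $e$, let $A(\pi)$ be the set of $j$ for which the first $e$ digits of $\omega_j$ are $\pi_1(j),\dots,\pi_e(j)$. Call $\pi$ *heavy* if $|A(\pi)|>q$. The empty prefix is heavy, and so is every prefix of a heavy prefix.

If neither of $\pi,\pi'$ extends the other, they have different codewords in some position, so $|A(\pi)\cap A(\pi')|\le b-1$. If there were $t+1$ maximal heavy prefixes, inclusion–exclusion would give

$$
M\ge(t+1)(q+1)-\binom{t+1}{2}(b-1)>(t+1)q-s=M.
$$

Hence there are at most $t$.

Let $e_j$ be the largest length of a heavy prefix $\pi$ with $j\in A(\pi)$. Let $J_j(\omega)$ be the interval of depth $\min\{e_j+1,a\}$ containing $[\omega_j,\omega_j+1]$. The box $J(\omega)$ contains $\omega+[0,1]^M$, so these boxes cover $[0,L]^M$.

*Counting.* Extend the maximal heavy prefixes to a list of $t$ candidates, repeating if necessary. All the digits specifying $J_j(\omega)$, except possibly the last, are leading digits of coordinate $j$ of a listed candidate. Given the list, $J_j(\omega)$ is therefore determined by an index in $[t]$, a depth in $[a]$ and one digit. This gives at most $|\mathcal H|^t(tap)^M$ distinct boxes.

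*Overloading.* At most $t$ candidates are heavy. Let $h$ be any other candidate, and let $e<a$ be the length of its longest heavy prefix. Suppose that $h$ crosses $J_j(\omega)$. If $e_j<e$, the prefix $\pi$ of $h$ of length $e_j+1$ would be heavy with $j\in A(\pi)$, contradicting the definition of $e_j$. Thus $e_j\ge e$, and $h_j$ agrees with $\omega_j$ in the first $e+1$ digits. The prefix of $h$ of length $e+1$ is not heavy, so there are at most $q$ such $j$. ∎

**Features and tiles.** From now on, identify $[M]$ with $[s]\times[n]$, viewed as $s$ blocks of $n$ coordinates. Put

$$
Y=\{y\in\mathbb Z^n:\|y\|_\infty=L\},\qquad V=[s]\times Y,\qquad -(i,y)=(i,-y).
$$

A *tile* $T$ consists of a box $J\in\mathcal J$, signs $\sigma\in\{\pm1\}^{[s]\times[n]}$ and indices $j_1,\dots,j_s\in[n]$. There are $O(|\mathcal H|^tp^M)$ tiles. Define

$$
Q_T=\big\{(i,y)\in V:\ \sigma_{ij_i}y_{j_i}=L,\ \ \sigma_{ij}y_j\in J_{ij}\text{ for all }j\ne j_i\big\}.
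$$

The sets $Q_T$ and $-Q_T$ are disjoint. Let $\xi_T:V\to\{-1,0,1\}$ equal $1$ on $Q_T$, $-1$ on $-Q_T$, and $0$ elsewhere.

**Lemma B.2** (Each candidate fits most tiles). *For each $h\in\mathcal H$ there is a map $g_h:V\to\mathbb Z^{s+q}$, with entries $O(1)$, such that the following holds. If $h$ does not overload the box of $T$, then some $u\in\mathbb R^{s+q}$ satisfies $\langle u,g_h(v)\rangle=\xi_T(v)$ for all $v\in Q_T\cup-Q_T$.*

*Proof.* Let $\phi_h(i,y)\in\{-1,0,1\}^M$ vanish outside block $i$, and let its $(i,j)$ coordinate be

$$
\operatorname{sign}(y_j)\,\mathbf 1[\,|y_j|>h_{ij}\,].
$$

This map is odd. Fix an integer $(s+q)\times M$ matrix $\mathbf G$ that is injective on every subspace of dimension at most $s+q$ spanned by vectors in $\{-1,0,1\}^M$. There are finitely many such subspaces, so a generic integer matrix works, and it can be chosen independently of $p$. Put $g_h=\mathbf G\phi_h$.

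Consider the points of $Q_T$ in block $i$. On them, coordinate $(i,j_i)$ of $\phi_h$ equals $\sigma_{ij_i}$. Any other coordinate $(i,j)$ is constant unless $h$ crosses $J_{ij}$. Therefore $W=\operatorname{span}\phi_h(Q_T)$ lies in the span of one vector per block and one standard basis vector per crossed interval. Hence $\dim W\le s+q$, and $\mathbf G$ is injective on $W$.

The linear functional $\psi(z)=\sum_i\sigma_{ij_i}z_{ij_i}$ equals $1$ on $\phi_h(Q_T)$. By injectivity, its restriction to $W$ has the form $z\mapsto\langle u,\mathbf Gz\rangle$. Oddness gives the value $-1$ on $-Q_T$. ∎

**Lemma B.3** (No small model fits all tiles). *For every $g:V\to\mathbb R^{M'}$ with $M'<M$, there is a tile $T$ for which no $u$ satisfies $\langle u,g(v)-g(-v)\rangle>0$ for all $v\in Q_T$.*

*Proof.* For $z\in\mathbb R^n$ with $\|z\|_\infty=L$, define

$$
\Phi_i(z)=\sum_{y\in Y}\Big(\prod_{j=1}^n\max\{0,1-|z_j-y_j|\}\Big)\big(g(i,y)-g(i,-y)\big).
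$$

The weights are those of multilinear interpolation on the boundary of the cube. They are nonnegative and sum to one. Extend $\Phi_i$ to $\mathbb R^n$ by positive homogeneity. The map $(z_1,\dots,z_s)\mapsto\sum_i\Phi_i(z_i)$ is continuous and odd on $\mathbb R^M$. By Fact 2.1, it vanishes at a nonzero point.

Write this point as $(\lambda_1\widehat z_1,\dots,\lambda_s\widehat z_s)$, where $\|\widehat z_i\|_\infty=L$ and the $\lambda_i\ge0$ are not all zero. Choose $J\in\mathcal J$ containing $(|\widehat z_{ij}|)_{i,j}$. Choose signs with $\sigma_{ij}\widehat z_{ij}\ge0$, and indices $j_i$ with $|\widehat z_{ij_i}|=L$. These choices define a tile $T$.

The intervals of $J$ have integer endpoints, so every $y$ with positive weight in $\Phi_i(\widehat z_i)$ has $(i,y)\in Q_T$. Thus zero is a nontrivial nonnegative combination of the vectors $g(v)-g(-v)$ with $v\in Q_T$. No $u$ has positive inner product with all of them. ∎

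The next lemma turns tiles into patients.

**Lemma B.4** (The patient pool). *In either case of Theorem 4.2, there are a constant $R$, a pool of $O(|\mathcal H|^tp^M)$ records with $P=O(L^n)$, and rank-$R$ dictionaries $\theta_h$, $h\in\mathcal H$, with integer entries $O(L^4)$, such that:*

*(i) each record $x$ in the pool has $\ell(x,\theta_h)=0$ for all but at most $t$ candidates $h$;*

*(ii) every real dictionary $\theta$ of rank at most $\rho R$ has $\ell(x,\theta)\ge\kappa$ for some record $x$ in the pool.*

*Proof in case (a).* Index the second mode by $V$ and give any further modes size one. The record of a tile $T$ has value $x^+$ on $Q_T$, value $x^-$ on $-Q_T$, and $\bot$ elsewhere. The dictionary $\theta_h$ consists of the $s+q$ coordinates of $g_h$ and the constant function, so $R=s+q+1$.

Suppose that $h$ does not overload the box of $T$. For any reals $z^+,z^-$, Lemma B.2 shows that $\theta_h$ can produce

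$$
\frac{z^++z^-}{2}+\frac{z^+-z^-}{2}\,\xi_T(v)
$$

on the observed entries. This equals $z^+$ on $Q_T$ and $z^-$ on $-Q_T$. By Assumption 4.1 the loss can be made arbitrarily small, and Lemma B.1 gives (i).

For (ii), let $g(v)$ be row $v$ of $\mathbf H_\theta$. Its dimension is less than $M$ by (5). Take $T$ from Lemma B.3. For every $u$, some $v\in Q_T$ has $\langle u,g(v)\rangle\le\langle u,g(-v)\rangle$. These two entries alone cost at least $\kappa$.

*Proof in case (b).* We first build a mask of constant rank that takes the place of missing entries. We then use additional modes to multiply the rank of the rest of the construction, so that the mask becomes negligible.

*Step 1: the mask.* Consider the following $4n(a+1)+1$ functions on $Y$: the constant $1$, the functions $\lfloor y_j/p^e\rfloor$ and $\lceil y_j/p^e\rceil$ for $j\in[n]$ and $0\le e\le a$, and the squares of the latter. Let $\mathcal E$ be their span. For an integer $l$, put $\varphi_l(z)=(z-l)(z-l-1)$. The function

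$$
\varphi_l(\lfloor y_j/p^e\rfloor)+\varphi_l(\lceil y_j/p^e\rceil)
$$

belongs to $\mathcal E$, is nonnegative, and vanishes exactly when $y_j\in[lp^e,(l+1)p^e]$. The functions $(y_j\pm L)^2$ also belong to $\mathcal E$. Summing over coordinates gives a nonnegative member of $\mathcal E$ that vanishes exactly on block $i$ of $Q_T$. There is another for $-Q_T$, and their product vanishes exactly on the union.

Take the pairwise products of the listed functions, separately in each block and extended by zero to the other blocks. This gives

$$
r:=s\big(4n(a+1)+1\big)^2
$$

integer-valued *mask functions* on $V$, bounded by $L^4$. Their span contains the constants. For every tile $T$, it also contains a function $\mu_T\ge0$ whose zero set is $Q_T\cup-Q_T$.

*Step 2: records and dictionaries.* Index the second mode by $V$, and add $r^2M$ modes of size two, jointly indexed by $\zeta\in\{\pm1\}^{r^2M}$. Thus $D=2+r^2M$. Partition the new modes into sets $E_1,\dots,E_r$ of size $rM$, and put $\chi_\alpha(\zeta)=\prod_{j\in E_\alpha}\zeta_j$. For each tile $T$ and each $\alpha\in[r]$, the pool contains the record

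$$
x_{T,\alpha}(v,\zeta)=
\begin{cases}
x^+&\text{if }\xi_T(v)\chi_\alpha(\zeta)=1,\\
x^-&\text{otherwise.}
\end{cases}
$$

The dictionary $\theta_h$ consists of the products of each coordinate of $g_h$ with each $\chi_\alpha$, together with the $r$ mask functions, taken constant in $\zeta$. All of these are rank-one tensors. Hence $R=r(s+q+1)$, and (5) gives $\rho R<rM$.

*Step 3: property (i).* Suppose that $h$ does not overload the box of $T$, and take $u$ from Lemma B.2. The dictionary $\theta_h$ can produce

$$
\frac{z^++z^-}{2}+\frac{z^+-z^-}{2}\langle u,g_h(v)\rangle\chi_\alpha(\zeta)-\Lambda\mu_T(v).
$$

For $v\in Q_T\cup-Q_T$, this equals $z^+$ where the record is $x^+$ and $z^-$ where it is $x^-$. For all other $v$, the record is $x^-$ and the model tends to $-\infty$ as $\Lambda\to\infty$. Assumptions 4.1 and 4.3 give $\ell(x_{T,\alpha},\theta_h)=0$. Lemma B.1 now gives (i).

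*Step 4: property (ii).* The argument is a sign-preserving variant of the classical substitution method for tensor rank. Let $\theta$ have fewer than $rM$ components, written as $g_\lambda(v)\prod_jw_{\lambda j}(\zeta_j)$. Define

$$
E(\lambda)=\{j:w_{\lambda j}(1)\,w_{\lambda j}(-1)<0\}.
$$

Call $\lambda$ *close* to $\alpha$ if $|E(\lambda)\,\triangle\,E_\alpha|<rM$. Distinct sets $E_\alpha$ have symmetric difference of size $2rM$, so each component is close to at most one $\alpha$. Fix an $\alpha$ with fewer than $M$ close components.

There are fewer than $rM$ other components, and each has $|E(\lambda)\triangle E_\alpha|\ge rM$. We can therefore greedily assign them distinct modes $j(\lambda)\in E(\lambda)\triangle E_\alpha$.

Write $\chi_\alpha=\prod_j\chi_{\alpha j}(\zeta_j)$, where $\chi_{\alpha j}(\zeta_j)$ is $\zeta_j$ for $j\in E_\alpha$ and $1$ otherwise. For $j=j(\lambda)$, the two values of $\chi_{\alpha j}w_{\lambda j}$ have nonpositive product. Some probability distribution on $\zeta_j$ therefore gives this function mean zero. Use these distributions independently, with arbitrary distributions on the unassigned modes.

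Let $g(v)$ be the vector of the $g_\lambda(v)$ over the components close to $\alpha$. Multiplying by $\chi_\alpha$ and averaging annihilates every other component. So for each tensor $Z$ in the span of $\theta$, there is a vector $u'$ with

$$
\mathbb E_\zeta\big[\chi_\alpha(\zeta)Z(v,\zeta)\big]=\langle u',g(v)\rangle\qquad\text{for all }v\in V. \tag{6}
$$

Apply Lemma B.3 to $g$ to obtain a tile $T$. Suppose that some such $Z$ has loss less than $\kappa$ on $x_{T,\alpha}$. For $v\in Q_T$ and any $\zeta$, one of the entries $(v,\zeta)$ and $(-v,\zeta)$ is $x^+$ and the other is $x^-$. The first is $x^+$ exactly when $\chi_\alpha(\zeta)=1$. Assumption 4.1 forces

$$
\chi_\alpha(\zeta)\big(Z(v,\zeta)-Z(-v,\zeta)\big)>0.
$$

Averaging and using (6) gives $\langle u',g(v)-g(-v)\rangle>0$ for all $v\in Q_T$. This contradicts the choice of $T$. ∎

### B.3 Main Proof of Theorem 4.2

**Sizes.** There is a constant $C_0$ such that $t+1$ copies of the pool contain at most $C_0p^{abt+M}$ records. Given a large $N$, let $p$ be the largest prime for which this quantity is at most $N$. By Bertrand's postulate, $N$ and $p^{abt+M}$ agree up to a constant factor.

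Since $n/b<\eta$, we have $P=O(p^{an})\le N^\eta$ for large $N$. Since $b>4$, the entries of each $\theta_h$ are at most $N$ in absolute value for large $N$, so $\theta_h\in\Theta_N$. Finally,

$$
|\mathcal H|=p^{ab}=\Omega\big(N^{ab/(abt+M)}\big),\qquad
\frac{ab}{abt+M}>\frac1t-\frac Ma\ge\frac1t-\eta. \tag{7}
$$

**Reduction.** Since $\rho<K$, we have $t+1\le K$. Take a disjointness instance $\mathcal H_1,\dots,\mathcal H_{t+1}\subseteq\mathcal H$. Give client $k\le t+1$ every record $x$ of the pool such that

$$
\ell(x,\theta_h)=0\quad\text{for all }h\in\mathcal H_k .
$$

The remaining clients hold no records. Each client can form its data from its own set.

- If the sets have a common element $h$, then $F(\theta_h)=0$, so $\mathrm{OPT}=0$.
- Suppose the sets are pairwise disjoint. By Lemma B.4(i), a given record has positive loss for at most $t$ candidates. One of the $t+1$ sets avoids all of them, and the corresponding client holds that record. So every record of the pool is held by some client. By Lemma B.4(ii), every dictionary of rank at most $\rho R$ has loss at least $\kappa$ on some client's record.

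Now take a protocol of cost $C$ as in the theorem. The players simulate it, writing the uplink messages on the blackboard. The server's messages and output are functions of the blackboard and the public coins, so all players can compute them for free. The players answer "disjoint" if no dictionary of rank at most $\rho R$ is produced. Otherwise each announces, with one bit, whether all its records have loss less than $\kappa$. They answer "intersecting" exactly when all of them say yes.

On intersecting inputs this answer is correct with probability at least $2/3$, and on disjoint inputs it is always correct. Fact 2.2 gives $C+t+1=\Omega(|\mathcal H|)$. The exponent inequality in (7) is strict, so $C\ge N^{1/t-\eta}$ for all sufficiently large $N$. ∎
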